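\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\LRQ}{\mathcal{L}_{\mathcal{RQ}}}
\newcommand{\SATRQ}{\mathit{SAT}_{\mathcal{RQ}}}
\newcommand{\SATX}{\mathit{SAT}_{\X}}
\newcommand{\all}{\mathit{foreach}}
\newcommand{\some}{\mathit{exists}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\e}{\varnothing}
\newcommand{\cons}[2]{\{#1 \sqcup #2\}}
\newcommand{\rw}{\longrightarrow}
\newcommand{\alt}{\;\big|\;}

\title{A Short Correctness Proof of the Cristi\'a--Rossi Decision Procedure
for Loop-Free Restricted Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

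\begin{document}
\maketitle

\begin{abstract}
Let $\X$ be a theory whose quantifier-free formulas have a decidable
satisfiability problem and contain no set variables. Cristi\'a and Rossi extend
these formulas with nested quantifiers over finite sets. Their main theorem is
that a rewriting procedure, $\SATRQ$, decides the conjunctions of nested
quantifiers that have no $\forall\exists$ loop. We give a short, self-contained
proof of this theorem for the same rewrite rules and the same main loop. The set
variables of a loop-free formula can be ranked so that the $k$-th iteration of
the solver binds no variable of rank below $k$. This one induction replaces the
four termination arguments of the original, and it needs no general termination
theorem for set unification. It also closes a gap in the original argument and
gives a sharp bound of $h+2$ iterations for $h$ ranks.
\end{abstract}

\section{Introduction}\label{sec:intro}

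A restricted quantifier (RQ) ranges over the elements of a set, called its
\emph{domain}. It is either universal (RUQ) or existential (REQ):
\[
\forall x \in A: \phi \qquad\qquad \exists x \in A: \phi.
\]
Specifications often nest them, for instance to say that each open file is owned
by some user.

Cristi\'a and Rossi \cite{CR22,CR24} define a language, $\LRQ$, of nested RQ
over finite sets, on top of a quantifier-free, decidable theory $\X$ without set
variables. Their solver, $\SATRQ$, runs a RUQ through the known elements of its
domain and suspends it when only a set variable remains. A REQ may add an
element to that variable, and the RUQ then resumes. This can go on forever.
Their main result is that $\SATRQ$ can be implemented as a decision procedure
for conjunctions of nested RQ that are free of what they call $\forall\exists$
loops.

Their termination proof has four stages: universal formulas, existential
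formulas, $\exists\forall$ formulas and loop-free formulas
\cite[Theorems 3--6]{CR22}.\footnote{Numbering and all comments on the original
proof refer to the preprint \cite{CR22}. We have not had access to the text of
the journal version \cite{CR24}.} The last three stages depend on the
termination theorem for a general set constraint solver
\cite[Theorem 10.10]{DPPR00}.

In this paper we treat the four cases at once. Write $A \to B$ when a REQ over
$B$ lies inside a RUQ over $A$. In a loop-free formula this relation is acyclic,
so the set variables can be given ranks that increase along it. After the first
iteration of the solver, a RUQ resumes only if its domain was bound in the
previous iteration, and it can then cause bindings only at higher ranks. Thus
the least rank being bound rises at every iteration, and the solver stops. Each
iteration is finite because the set equations it creates have a very special
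form. We also prove soundness and completeness directly, so the only outside
result we use is K\"onig's lemma.

Sections \ref{sec:lang} and \ref{sec:solver} recall the language and the solver,
and describe the effect of one iteration. Section \ref{sec:dec} proves soundness
and completeness (\ref{sec:sound}) and termination (\ref{sec:term}), ending with
the main result, Theorem \ref{t:main}. Section \ref{sec:rel} compares the proof
with the original one and credits the ideas it borrows. Section \ref{sec:final}
concludes.

\section{Formal Syntax and Semantics}\label{sec:lang}

We fix a theory $\X$ with equality and a pairing symbol, interpreted over a
domain $\mathcal{D}_\X$. Its quantifier-free formulas, including $\true$ and
$\false$, are the \emph{$\X$-formulas}, and a procedure $\SATX$ decides their
satisfiability. As in \cite{CR22}, set variables form a separate sort and do not
occur in $\X$-terms or $\X$-formulas. We write $a,b$ for $\X$-terms, $\theta$
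for $\X$-formulas and $A,B,N$ for set variables.

\subsection{Syntax}

\begin{definition}[Terms]
\emph{Set terms} are given by $S ::= \e \mid A \mid \cons{a}{S}$. The
\emph{length} $|S|$ is the number of symbols $\sqcup$ in $S$. The \emph{tail} of
$S$ is the variable, or the $\e$, in which $S$ ends. A \emph{control term} $c$
is an $\X$-variable or a nested pair of distinct $\X$-variables.
\end{definition}

\begin{definition}[Formulas]
\emph{Input formulas} are given by
\[
F ::= \theta \mid F \land F \mid F \lor F
      \mid \all(c \in S, F) \mid \some(c \in S, F).
\]
The last two forms are a RUQ and a REQ, with \emph{domain} $S$ and \emph{filter}
$F$. They bind the variables of $c$ in $F$. A \emph{chain} is an RQ whose filter
is an $\X$-formula or a chain.
\end{definition}

The class $\Phi_{nrq}$ studied in \cite{CR22} consists of the combinations of
chains and $\X$-formulas by $\land$ and $\lor$. Input formulas are slightly more
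general, since their filters may contain such combinations too. The subclasses
$\Phi_\forall$, $\Phi_\exists$ and $\Phi_{\exists\forall}$ use, respectively,
chains of RUQ, chains of REQ, and chains in which every REQ precedes every RUQ.
While it runs, the solver also creates \emph{memberships} $a \in S$ and
\emph{set equations} $S = T$.

\subsection{Semantics}

Set variables range over the hereditarily finite sets built on $\mathcal{D}_\X$,
and $\cons{a}{S}$ denotes $\{a\} \cup S$. An element \emph{passes the filter} of
an RQ if it is the value of $c$ for some values of the variables of $c$ that
make $F$ true. A RUQ holds if every element of its domain passes the filter; in
\cite{CR22} this is written $S \subseteq \{c : S \mid F\}$. A REQ holds if some
element passes.

We write $c'$ and $F'$ for the result of renaming the variables of $c$ to fresh
ones. The \emph{instance} $F[a]$ is $F$ with $a$ substituted for $c$, avoiding
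capture, if $c$ is a variable. Otherwise it is $a = c' \land F'$. In both cases
$a$ passes the filter if and only if $F[a]$ holds for some values of the fresh
variables.

\section{The Solver for $\LRQ$}\label{sec:solver}

\subsection{The Main Loop}

$\SATRQ$ \cite[Algorithm 1]{CR22} views its formula as a list of conjuncts and
rewrites them in place. It works in \emph{rounds}, which are the calls to
\textsf{STEP} in \cite{CR22}. A round has three \emph{phases}. It applies the
\textsc{Quantifier} rules of Figure \ref{f:rules} for as long as possible, then
the \textsc{Membership} rules, and then the \textsc{Equality} rules, always
selecting the leftmost equation to which a rule applies. A computation that
produces the conjunct $\false$ \emph{fails}, and returns $\false$.

Rounds are repeated until one of them leaves the formula unchanged. Then $\SATX$
is called on the conjuncts that are $\X$-formulas. The computation returns the
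current formula if they are jointly satisfiable, and $\false$ otherwise.

\begin{remark}[Implementation choices]
The termination theorems of \cite{CR22} assert that the solver \emph{can be
implemented} so as to terminate. We have fixed two things that their algorithm
leaves open: the order of the phases and the order in which equations are
selected. Rules (Q1) and (Q2) spell out its treatment of disjunction and its
definition of REQ. We omit its sort annotations, which are added once per
variable and never fail on well-sorted input.
\end{remark}

\subsection{Rewrite Rules}

In Figure \ref{f:rules}, a bar separates non-deterministic alternatives and $N$
is a fresh variable. An equation $A = S$ is \emph{solved} if $A$ has no other
occurrence in the whole formula. No rule is applied to a solved equation. It
stays solved, because $A$ occurs in no term that can be substituted later. To
\emph{bind} $A$ to $S$ is to apply (E4), or to do nothing if $A = S$ is already
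solved.

\begin{figure}[ht]
\hrule\medskip
\textsc{Quantifier}
\begin{gather*}
F \lor G \rw F \alt G \qquad\text{if $F \lor G$ is not an $\X$-formula} \tag{Q1}\\
\some(c \in S, F) \rw c' \in S \land F' \tag{Q2}\\
\all(c \in \e, F) \rw \true \tag{Q3}\\
\all(c \in \cons{a}{S}, F) \rw F[a] \land \all(c \in S, F) \tag{Q4}
\end{gather*}
\textsc{Membership}
\begin{gather*}
a \in \e \rw \false \tag{M1}\\
a \in \cons{b}{S} \rw a = b \alt a \in S \tag{M2}\\
a \in A \rw A = \cons{a}{N} \tag{M3}
\end{gather*}
\textsc{Equality}
\begin{gather*}
\e = \e \rw \true \qquad\qquad A = A \rw \true \tag{E1}\\
\cons{a}{S} = \e \rw \false \qquad\qquad \e = \cons{a}{S} \rw \false \tag{E2}\\
S = A \rw A = S \qquad\text{if $S$ is not a variable} \tag{E3}\\
A = S \rw A = S \qquad\text{and $S$ replaces $A$ in all other conjuncts} \tag{E4}\\
\cons{b}{S} = \cons{a}{T} \rw
   b = a \land S = T \alt b = a \land \cons{b}{S} = T \tag{E5}\\
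\qquad\qquad \alt b = a \land S = \cons{a}{T}
   \alt T = \cons{b}{N} \land S = \cons{a}{N}
\end{gather*}
\hrule
\caption{The rules of $\SATRQ$, after \cite[Figure 1]{CR22}. The first matching
rule is used.}\label{f:rules}
\end{figure}

\subsection{Rounds and Irreducible Constraints}

\begin{definition}[Irreducible formula]
A formula is \emph{irreducible} if each of its conjuncts is an $\X$-formula, a
solved equation, or a RUQ whose domain is a variable.
\end{definition}

No rule applies to an irreducible formula. To follow the set variables through a
computation, we give each set variable of the input a positive integer, its
\emph{rank}. The choice is arbitrary until Section \ref{sec:term}. A set term
has the rank of its tail, and has no rank if its tail is $\e$. An RQ with domain
$S$, or a membership $a \in S$, has the rank of $S$. The fresh variable of (M3)
inherits the rank of $A$. That of (E5) inherits the rank of $T$, which will
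always be a variable when the rule is used.

\begin{lemma}[Equality phase]\label{l:eq}
Suppose that the set equations of a formula are some solved equations and the
list
\[
S_1 = \cons{a_1}{N_1},\ \dots,\ S_m = \cons{a_m}{N_m},
\]
where each $N_i$ occurs only once in the list, and $S_i$ and $N_i$ have the same
rank, which is at least $k$. Then the equality phase terminates and turns the
list into $\X$-equations and at least $m$ solved equations. Each substitution it
makes replaces a variable of rank at least $k$ by a term of the same rank.
\end{lemma}

\begin{proof}
We use lexicographic induction on $(m,|S_1|)$, the case $m=0$ being trivial.
Write the first equation as $S = \cons{a}{N}$ and let $A$ be the tail of $S$. The
variables $A, N, N_2,\dots,N_m$ are distinct. So if we bind $A$ to a term with
tail $N$, or $N$ to a term with tail $A$, we get a solved equation, and the other
$m-1$ equations still satisfy the hypothesis. This settles the case where $S$ is
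$A$.

Otherwise $S$ is $\cons{b}{S'}$. Apart from $b = a$, rule (E5) produces one of
\[
S' = N, \qquad S = N, \qquad S' = \cons{a}{N}, \qquad
N = \cons{b}{N'} \land S' = \cons{a}{N'}.
\]
The first two are solved by one binding of the kind just described, after (E3)
if necessary, so $m$ decreases. In the third, $|S_1|$ decreases. In the fourth,
$N$ is bound first, which affects neither $S'$ nor the rest of the list. Then
$S' = \cons{a}{N'}$ heads the list, with $N'$ fresh, and again $|S_1|$ has
decreased. All the bindings involve only $A$, $N$ and $N'$, which have the same
rank.
\end{proof}

\begin{lemma}[One round]\label{l:round}
A round that starts from a conjunction of input formulas and solved equations
terminates. Unless it fails, the following hold.
\begin{enumerate}
\item[(a)] The quantifier phase yields an irreducible formula conjoined with
some memberships, the \emph{memberships of the round}. Each has the same tail as
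some REQ contained in one of the starting conjuncts that the phase rewrites.
\item[(b)] The other two phases replace these memberships by $\X$-equations and
solved equations, and change the remaining conjuncts only by substitution. If no
membership of the round has rank below $k$, each substitution replaces a
variable of rank at least $k$ by a term of the same rank.
\item[(c)] If \textup{(M3)} is not used, the result is irreducible. If it is
used, the number of solved equations increases.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantifier phase binds no set variable, so it treats the conjuncts
independently. A disjunction or a REQ is rewritten once and releases one copy of
an immediate subformula. A RUQ with domain $S$ is rewritten at most $|S|+1$ times
and releases $|S|$ copies of its filter. A copy differs from the original only in
its $\X$-terms and possibly one added $\X$-equation. Hence the phase terminates,
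by structural induction. Only (Q2) creates memberships in this phase, which
gives (a).

A membership $a \in S$ is rewritten at most $|S|+1$ times. It ends as $\false$,
as an $\X$-equation, or as $A = \cons{a}{N}$, where $A$ is the tail of $S$ and
$N$ is fresh. Lemma \ref{l:eq} applies to the equations of the last kind. This
gives termination, (b) and the second half of (c). If there are no such
equations, nothing is substituted, and the result is irreducible by (a).
\end{proof}

The result of a round is again a conjunction of input formulas and solved
equations. So Lemma \ref{l:round} applies to every round of a computation on an
input formula.

\section{Decidability of Loop-Free $\LRQ$ Formulas}\label{sec:dec}

We say that $\SATRQ$ \emph{terminates} on $\Phi$ if the tree of all its
non-deterministic computations on $\Phi$ is finite.

\subsection{Soundness and Completeness}\label{sec:sound}

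The two results of this subsection need no hypothesis on loops.

\begin{theorem}[Equisatisfiability]\label{t:equi}
Suppose that $\SATRQ$ terminates on an input formula $\Phi$ and returns
$\Phi^1,\dots,\Phi^n$. An assignment to the free variables of $\Phi$ is a
solution of $\Phi$ if and only if it extends to a solution of some $\Phi^i$.
\end{theorem}

\begin{proof}
Each rewriting step has this property, as checked in Appendix \ref{app}. The
final call to $\SATX$ discards only unsatisfiable formulas. The theorem follows
by induction on the height of the tree.
\end{proof}

\begin{theorem}[Satisfiability of the output]\label{t:sat}
Every formula other than $\false$ that $\SATRQ$ returns on an input formula is
satisfiable.
\end{theorem}

\begin{proof}
The last round left the formula unchanged, so it is irreducible by Lemma
\ref{l:round}(c). Take a solution of its $\X$-formulas, which $\SATX$ has found
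satisfiable. Assign the empty set to every set variable that is not the left
side of an equation. Then every RUQ conjunct has an empty domain, and every
right side has a value. Assign that value to the corresponding left side, which
occurs nowhere else.
\end{proof}

\subsection{Termination}\label{sec:term}

\begin{definition}[Ranking]
For set variables $A$ and $B$ of an input formula $\Phi$, write $A \to B$ if a
REQ whose domain has tail $B$ occurs in the filter of a RUQ whose domain has tail
$A$. Such a pair of RQ is a \emph{witness} of $A \to B$. A \emph{ranking of
height $h$} is a choice of ranks in $\{1,\dots,h\}$ such that $A$ has lower rank
than $B$ whenever $A \to B$.
\end{definition}

\begin{theorem}[Termination on ranked formulas]\label{t:term}
If an input formula has a ranking of height $h$, then $\SATRQ$ terminates on it,
and every computation has at most $h+2$ rounds.
\end{theorem}

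\begin{proof}
The input has the following property.
\begin{quote}
$(\ast)$\quad A REQ inside a RUQ has higher rank than that RUQ, if both have a
rank.
\end{quote}
Copying a filter and shortening a domain preserve $(\ast)$. So do the
substitutions, which preserve ranks by Lemma \ref{l:round}(b) with $k=1$. Hence
$(\ast)$ holds throughout the computation.

We claim that no membership of round $k$ has rank below $k$. This is clear for
$k=1$; assume it for $k$. After the quantifier phase of round $k$, the domain of
every RUQ conjunct is a variable. So the only starting conjuncts that the
quantifier phase of round $k+1$ rewrites are RUQ whose domain was bound in round
$k$. By Lemma \ref{l:round}(b), these have rank at least $k$. By $(\ast)$ and
Lemma \ref{l:round}(a), the memberships they produce have rank at least $k+1$ or
have no rank. This proves the claim.

Since no rank exceeds $h$, round $h+1$ does not use (M3). By Lemma
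\ref{l:round}(c) it fails or yields an irreducible formula, which round $h+2$
leaves unchanged. Every round terminates, so every computation is finite. A rule
has at most four alternatives, so the tree is finite by K\"onig's lemma.
\end{proof}

It remains to obtain a ranking from the hypothesis of \cite{CR22}. Their
\emph{domain graph} of a conjunction of chains has a node for each RQ whose
domain has a variable tail. Edges lead from a RUQ to each later REQ in its
chain, and from a REQ to each RUQ with the same tail in another chain. A loop is
a path that takes one edge of the first kind in each of several distinct chains,
and whose first and last nodes have the same tail. In our notation this reads as
follows.

\begin{definition}[$\forall\exists$ loop]
A \emph{$\forall\exists$ loop} in a conjunction of chains is a cycle
$A_0 \to A_1 \to \dots \to A_n = A_0$, with $n \geq 1$, whose $n$ arrows have
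witnesses in $n$ different conjuncts. $\Phi_{\forall\exists}$ is the class of
conjunctions of chains without such a loop.
\end{definition}

\begin{lemma}\label{l:rank}
Every formula in $\Phi_{\forall\exists}$ has a ranking.
\end{lemma}

\begin{proof}
Suppose that $\to$ has a cycle, and take a shortest one. It is not a
$\forall\exists$ loop, so two of its arrows, $A \to B$ and $A' \to B'$, have
witnesses in the same chain. By symmetry, assume that the RUQ for $A$ is not
later in this chain than the RUQ for $A'$. Then it encloses the REQ for $B'$, so
$A \to B'$. This one arrow can replace the part of the cycle that starts with
$A \to B$ and ends with $A' \to B'$, contradicting minimality.

Thus $\to$ is acyclic. Take as the rank of $B$ the number of variables on a
longest path ending at $B$.
\end{proof}

\begin{theorem}[Decidability]\label{t:main}
Let $\Phi$ belong to $\Phi_\forall$, $\Phi_\exists$, $\Phi_{\exists\forall}$ or
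$\Phi_{\forall\exists}$, or more generally let it be any input formula with a
ranking. Then $\SATRQ$ terminates on $\Phi$. The solutions of the formulas it
returns, restricted to the free variables of $\Phi$, are exactly the solutions
of $\Phi$. Moreover, $\Phi$ is satisfiable if and only if one of these formulas
is not $\false$.
\end{theorem}

\begin{proof}
In the first three classes the relation $\to$ is empty, so every variable can be
given rank $1$. The fourth class is covered by Lemma \ref{l:rank}. Now apply
Theorems \ref{t:term}, \ref{t:equi} and \ref{t:sat}.
\end{proof}

\begin{example}\label{ex:sharp}
For $h \geq 1$, consider the loop-free formula
\begin{gather*}
\some(x \in A_1, x = x) \land \all(x \in A_h, x = x) \\
\qquad{}\land \bigwedge_{1 \leq i < h} \all(x \in A_i, \some(y \in A_{i+1}, x = y)),
\end{gather*}
where $A_i$ has rank $i$. For $k \leq h$, round $k$ binds $A_k$. Round $h+1$
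instantiates the RUQ over $A_h$, and round $h+2$ changes nothing. So the bound of
Theorem \ref{t:term} is attained.
\end{example}

\section{Discussion and Related Work}\label{sec:rel}

The language, the solver, the loop condition and the statement of Theorem
\ref{t:main} for the four named classes are due to Cristi\'a and Rossi
\cite{CR22,CR24}. Our Theorems \ref{t:equi} and \ref{t:sat} correspond to their
Theorems 1 and 2, and we prove them along the same lines. Decidable fragments
with restricted quantifiers go back to computable set theory \cite{BFOS81}.

The simplification lies in the termination proof. The original reduces each
class to the earlier ones, and ultimately to the universal case, where domains
never change. For loop-free formulas it argues that the memberships created
under a RUQ cannot affect the domain variable of any RUQ
\cite[proof of Theorem 6]{CR22}. Example \ref{ex:sharp} shows that they can, as
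soon as $h \geq 2$. What must be shown is that this happens only finitely often.
The induction in Theorem \ref{t:term} shows it directly, and the three special
classes then need no separate treatment.

The original also relies on the termination theorem of Dovier et al.\
\cite{DPPR00}, whose solver handles arbitrary set equations. That generality
has a cost. For instance, the last alternative of (E5), followed by (E4), turns
$\cons{b}{A} = \cons{a}{A}$ into $\cons{b}{N} = \cons{a}{N}$, so equations with
equal tails need a further rule. In the equations that arise from RQ, each right
side has one element and a tail of its own. This is why the short induction of
Lemma \ref{l:eq} is enough.

Ranking an acyclic dependency graph is a standard technique, and we claim no
novelty for it. Fagin et al.\ \cite{FKMP05} use it to prove that the chase
terminates on weakly acyclic dependencies. The closest precedent for our
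induction on rounds is breadth-first forward chaining with an acyclic graph of
rule dependencies, due to Baget \cite{B04}; see also \cite{BGMR14}. There, a
rule needs to be reconsidered only after a rule it depends on has fired. The
same principle underlies stratified many-sorted logic \cite{ARS10} and complete
instantiation in SMT \cite{GM09}. Our relation $\to$ is the quantifier
alternation graph of \cite{PLSS17} with set variables in place of sorts. Our
contribution is to show that $\SATRQ$ fits this pattern: its rounds act as
breadth-first steps, its substitutions preserve ranks, and its loop condition
amounts to acyclicity.

More recently, Mohamed et al.\ \cite{MFR25} have handled restricted quantifiers
in an SMT solver by means of a filter operator. Their calculus decides the
$\forall$, $\exists$ and $\exists\forall$ fragments and also supports Cartesian
products. They note that it has no termination guarantee on the
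$\forall\exists$ fragment considered here.

\section{Final Remarks}\label{sec:final}

$\SATRQ$ terminates on loop-free formulas because each round raises the least
rank at which a set variable can be bound. The argument applies to every input
formula with a ranking, including those whose filters combine several RQ. Like
the original theorem, it assumes that $\X$-formulas contain no set variables and
that quantified variables are not used as domains. The relaxations of these
assumptions that are used in the case studies of \cite{CR22} are not covered.

\appendix

\section{Proofs}\label{app}

\begin{lemma}[Equivalence of the rules]
Let a rule of Figure \ref{f:rules} be applied to a formula. An assignment
satisfies that formula if and only if, for some values of the fresh variables,
it satisfies one of the resulting formulas.
\end{lemma}

\begin{proof}
Rules (Q1)--(Q4) restate the meaning of disjunction, of the RQ and of $F[a]$.
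Rules (M1), (M2) and (E1)--(E4) follow from the meaning of $\e$, $\sqcup$ and
equality. In (M3), $A = \{a\} \cup N$ implies $a \in A$, and for the converse we
take $N = A$.

In (E5), each alternative implies $\{b\} \cup S = \{a\} \cup T$. Conversely,
assume this equality. If $a = b$, then $S$ and $T$ differ at most in the element
$a$. So $S = T$, or $\{b\} \cup S = T$, or $S = \{a\} \cup T$, and one of the
first three alternatives holds. If $a \neq b$, then $a \in T \subseteq \{b\}
\cup S$ and $b \in S \subseteq \{a\} \cup T$ are not both guaranteed, so we argue
from what the equality does give, namely
\[
a \in S \subseteq \{a\} \cup T \qquad\text{and}\qquad
b \in T \subseteq \{b\} \cup S.
\]
With $N = S \cap T$ these say that $S = \{a\} \cup N$ and $T = \{b\} \cup N$,
which is the fourth alternative.
\end{proof}

\end{document}
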